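\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{teo}{Theorem}[section]
\newtheorem{defin}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{example}{Example}

\def\K{\mathcal{K}}
\def\KL{\mathcal{KL}}
\def\R{{\mathbb R}}
\def\mer{$\hfill\circ$}

\title{A short proof of the (integral-)ISS theorem for impulsive systems\\
based on global state weak linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Mancilla-Aguilar and Haimovich on families of perturbed linear impulsive systems. The theorem assumes that the linear parts decay exponentially in the sum of elapsed time and number of impulses, with common overshoot $K$ and rate $\lambda$. It also assumes that the perturbations are bounded by $N(t)|x|+(M|x|+c)\eta(|u|)$, where $N$ exceeds a constant $\bar N<\lambda e^{-\lambda}/K$ only by a term whose integral and sum over the impulse times are uniformly bounded. It concludes strong integral input-to-state stability (iISS), strong zero-input exponential stability, and strong ISS under small inputs (under all inputs if $M=0$). In the new proof, (a) the only tool used for the estimates is the variation-of-constants formula, (b) no measurable selection or perturbed transition matrix is needed, (c) all conclusions are read from one inequality, and (d) the condition on $\bar N$ is relaxed to $\bar N<(1-e^{-\lambda})/K$, which cannot be improved when $K=1$.
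\end{abstract}

\section{Introduction}
\label{sec:introduction}

The state of an impulsive system follows a differential equation except at prescribed instants, at which it is reset \cite{LBS89}. An input can act through either mechanism, so input-to-state stability (ISS) and integral ISS (iISS) \cite{Son98} have to be formulated with both in mind \cite{HLT08}. When the impulse times obey no dwell-time condition, it is natural to measure decay against elapsed time plus number of impulses. The resulting properties are called strong \cite{MH20}.

For bilinear systems without impulses, stability of the linear part is known to carry over to these properties. Sontag \cite[Theorem~5]{Son98} obtained iISS in the time-invariant case, and Chaillet, Angeli and Ito \cite{CAI14} added ISS under small inputs. Infinite-dimensional versions of the iISS result appear in \cite{MI16} and, with time-varying coefficients, in \cite[Theorem~5.2]{HMW25}. For linear impulsive systems without inputs, estimates of a perturbed transition matrix can be found in \cite{SB94}.

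Mancilla-Aguilar and Haimovich \cite[Theorem~3.1]{MH22} proved a result of this kind for families of time-varying impulsive systems, with no restriction on the frequency of the impulses.\footnote{Statement numbers and descriptions of proofs refer to the arXiv version of \cite{MH22}.} They require a strongly exponentially stable linear part, and a perturbation bound that is affine in the state and whose zero-input coefficient is small up to an integrable term. The theorem is applied to switched systems in \cite{MH22,VMH23}. Its proof, the only one known to the present author, has several layers. A measurable selection theorem \cite{Him75} turns part of the perturbation, along a given solution, into a matrix acting on the state. An impulsive Gronwall inequality then bounds the transition matrix of the modified linear system. A second use of that inequality gives iISS, and the first two layers are repeated with other matrices to obtain ISS under small inputs.

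This note proves the whole theorem without these layers, and under a weaker smallness condition. The norm of the state is bounded by a scalar function $z$ that solves two linear impulsive systems. The variation-of-constants formula for the first shows that $|x|\le z$. The same formula for the second bounds $z$ in terms of the initial state and the input alone. Every assertion of the theorem follows from that bound.

The ingredients are classical. Treating the right-hand side of an integral inequality as a new unknown is the device behind the Gronwall--Bellman lemma \cite{Bel43}, and Step~2 below derives in place a linear impulsive differential inequality of the type in \cite[Section~1.4]{LBS89}. Writing integrals and sums as a single Stieltjes integral is also standard; see, e.g., \cite{GMS25}. The separation of initial state and input in the iISS bound follows Sontag's treatment of bilinear systems \cite{Son98}, and the geometric-series bound for the ISS gain is the one used in \cite{MH22}. The contribution lies in applying these devices directly to the nonlinear system, with one growth rate for both flow and jumps.

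\section{Preliminaries}

The setting and terminology are those of \cite{MH22}. The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. Measurability is understood in the sense of Lebesgue.

\subsection{Single impulsive system}

Let $\sigma\subset(0,\infty)$ have finitely many points in each bounded interval, and consider
\begin{subequations}
\label{eq:sys}
\begin{align}
\label{eq:flow}
\dot x(t)&=f(t,x(t),u(t)), & t&\notin\sigma,\\
\label{eq:jump}
x(t)&=g(t,x(t^-),u(t)), & t&\in\sigma.
\end{align}
\end{subequations}
The input $u:\R_{\ge0}\to\R^m$ is measurable and locally bounded. A solution is a right-continuous function $x:[t_0,T)\to\R^n$, $t_0\ge0$, with finite left limits on $(t_0,T)$, that is locally absolutely continuous between impulse times and satisfies (\ref{eq:flow}) almost everywhere and (\ref{eq:jump}) on $\sigma\cap(t_0,T)$. In particular, $x(t^-)=x(t)$ for $t\in(t_0,T)\setminus\sigma$. Solutions are not assumed to be unique.

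Let $h$ be Lebesgue measure plus a unit mass at each point of $\sigma$. With $n_{(s,t]}:=\#(\sigma\cap(s,t])$, this means that
\begin{align*}
h(s,t]&=t-s+n_{(s,t]},\\
\int_{(s,t]}v\,dh&=\int_s^t v(\tau)\,d\tau+\sum_{\tau\in\sigma\cap(s,t]}v(\tau).
\end{align*}

\subsection{Families of systems and basic assumptions}

Let $\{\Sigma_\nu:\nu\in\Lambda\}$ be a family of systems (\ref{eq:sys}), indexed by an arbitrary nonempty set. The data of $\Sigma_\nu$ are written $f_\nu$, $g_\nu$, $\sigma_\nu$ and $h_\nu$. The classes $\K$ and $\KL$ are the usual ones, and a function in $\K$ is extended to $\infty$ by its limit.

\begin{defin}
\label{def:gswl}
A \emph{global state weak linearization} of the family is a decomposition
\begin{align*}
f_\nu(t,\xi,\mu)&=A_\nu(t)\xi+\varphi_\nu(t,\xi,\mu),\\
g_\nu(t,\xi,\mu)&=R_\nu(t)\xi+\psi_\nu(t,\xi,\mu)
\end{align*}
with the following properties. The matrix function $A_\nu$ is measurable and locally bounded, and $\varphi_\nu$ is measurable in $t$ and continuous in $(\xi,\mu)$. For all $(\xi,\mu)$, both $|\varphi_\nu(t,\xi,\mu)|$ for $t\notin\sigma_\nu$ and $|\psi_\nu(t,\xi,\mu)|$ for $t\in\sigma_\nu$ are at most
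\begin{align}
\label{eq:pert}
N^\nu(t)|\xi|+(M|\xi|+c)\,\eta(|\mu|).
\end{align}
Here $N^\nu\ge0$ is measurable and locally bounded, while $M,c\ge0$ and $\eta\in\K$ do not depend on $\nu$.
\end{defin}

\subsection{Stability}

For an input $u$ and $\rho\in\K$, put $\|u\|_\infty:=\sup_{t\ge0}|u(t)|$ and $\|u\|_{\sigma_\nu,\rho}:=\int_{(0,\infty)}\rho(|u|)\,dh_\nu$.

\begin{defin}
\label{def:stab}
Each estimate below is required for all $\nu\in\Lambda$, all solutions of $\Sigma_\nu$ and all $t\ge t_0\ge0$, with constants and comparison functions independent of $\nu$. The family is
\begin{enumerate}[a)]
\item strongly zero-input globally uniformly exponentially stable (S-0-GUES) if, for some $\bar K\ge1$ and $\bar\lambda>0$,
$|x(t)|\le\bar K e^{-\bar\lambda h_\nu(t_0,t]}|x(t_0)|$ when $u\equiv0$;
\item strongly iISS (S-iISS) if, for some $\beta\in\KL$ and $\gamma,\rho\in\K$,
\begin{align}
\label{eq:iiss}
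|x(t)|\le\beta\big(|x(t_0)|,h_\nu(t_0,t]\big)+\gamma(\|u\|_{\sigma_\nu,\rho});
\end{align}
\item strongly ISS (S-ISS) if, for some $\beta\in\KL$ and $\gamma\in\K$,
\begin{align}
\label{eq:iss}
|x(t)|\le\beta\big(|x(t_0)|,h_\nu(t_0,t]\big)+\gamma(\|u\|_\infty);
\end{align}
\item S-ISS under small inputs (S-ISS s.i.) with threshold $r>0$ if an estimate (\ref{eq:iss}) holds for the inputs with $\|u\|_\infty\le r$.
\end{enumerate}
\end{defin}

\subsection{The transition matrix}

Let $A$ and $v$ be measurable and locally bounded, and consider
\begin{subequations}
\label{eq:lin}
\begin{align}
\dot y(t)&=A(t)y(t)+v(t), & t&\notin\sigma,\\
y(t)&=R(t)y(t^-)+v(t), & t&\in\sigma.
\end{align}
\end{subequations}
One forcing term serves for both equations because $\sigma$ is Lebesgue-null. The transition matrix $\Phi(t,s)$, $t\ge s$, maps $y(s)$ to $y(t)$ when $v\equiv0$. The unique solution of (\ref{eq:lin}) is given by the variation-of-constants formula
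\begin{align}
\label{eq:voc}
y(t)=\Phi(t,t_0)y(t_0)+\int_{(t_0,t]}\Phi(t,s)v(s)\,dh(s).
\end{align}
Indeed, between impulses this is the usual formula for linear differential equations. At $t\in\sigma$ the right-hand side jumps as required, since $\Phi(t,t)=I$ and $\Phi(t,s)=R(t)\Phi(t^-,s)$ for $s<t$.

In the scalar case with $A=a$ and $R=e^{a}$ for a single function $a$,
\begin{align}
\label{eq:scalar}
\Phi(t,s)=\exp\int_{(s,t]}a\,dh>0.
\end{align}

\section{Main Results}

Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:sharp} shows that its two smallness conditions are optimal when $K=1$.

\subsection{Global Strong (i)ISS}
\label{sec:main}

\begin{teo}
\label{thm:main}
Let $\{\Sigma_\nu:\nu\in\Lambda\}$ have a global state weak linearization, and let $\Phi^\nu$ be the transition matrix determined by $A_\nu$, $R_\nu$ and $\sigma_\nu$. Assume that there are constants $K\ge1$, $\lambda>0$ and $\bar N$ such that, with $\theta^\nu:=\max\{N^\nu-\bar N,0\}$,
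\begin{gather}
\label{eq:H1}
\|\Phi^\nu(t,s)\|\le Ke^{-\lambda h_\nu(s,t]}\quad\forall\nu\in\Lambda,\ 0\le s\le t,\\
\label{eq:H2}
\delta:=1-e^{-\lambda}-K\bar N>0,\\
\label{eq:H3}
\Theta:=\sup_{\nu\in\Lambda}\int_{(0,\infty)}\theta^\nu\,dh_\nu<\infty.
\end{gather}
Then every maximal solution is defined on $[t_0,\infty)$, and the family is:
\begin{enumerate}[a)]
\item S-0-GUES and S-iISS.
\item S-ISS s.i. with any threshold $r>0$ such that $KM\eta(r)<\delta$, if $M>0$.
\item S-ISS, if $M=0$.
\end{enumerate}
In b) and c), the estimate (\ref{eq:iss}) holds with $\beta(s,t)=\bar Kse^{-\bar\lambda t}$ and $\gamma=L\eta$ for suitable $\bar K\ge1$ and $\bar\lambda,L>0$.
\end{teo}

The statement in \cite[Theorem~3.1]{MH22} is obtained by replacing $\delta$, in (\ref{eq:H2}) and in b), with $\delta_0:=\lambda e^{-\lambda}-K\bar N$. Since $1+\lambda<e^\lambda$, we have $\delta_0<\delta$. Theorem~\ref{thm:main} therefore contains that result, including its range of input thresholds.

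\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Increasing $c$ preserves the bound (\ref{eq:pert}), so assume $c>0$. Fix $\nu$, an input $u$ and a solution $x:[t_0,T)\to\R^n$, and omit the index $\nu$. Put $w:=\eta(|u|)$. Let $p(t)$ be $\varphi(t,x(t),u(t))$ for $t\notin\sigma$ and $\psi(t,x(t^-),u(t))$ for $t\in\sigma$. Then $p$ is measurable and locally bounded, $x$ solves (\ref{eq:lin}) with $v=p$, and on $(t_0,T)$
\begin{align}
\label{eq:p}
|p(t)|\le\big(\bar N+\theta(t)+Mw(t)\big)|x(t^-)|+c\,w(t).
\end{align}

\emph{Step 1: a scalar majorant.} Let $z$ be the solution of
\begin{subequations}
\label{eq:z}
\begin{align}
\dot z(t)&=-\lambda z(t)+K|p(t)|, & t&\notin\sigma,\\
z(t)&=e^{-\lambda}z(t^-)+K|p(t)|, & t&\in\sigma,
\end{align}
\end{subequations}
with $z(t_0)=K|x(t_0)|$. By (\ref{eq:scalar}), the transition matrix of (\ref{eq:z}) is $e^{-\lambda h(s,t]}$. Formula (\ref{eq:voc}) for $x$, the bound (\ref{eq:H1}), and formula (\ref{eq:voc}) for $z$ give
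\begin{align*}
|x(t)|&\le Ke^{-\lambda h(t_0,t]}|x(t_0)|+\int_{(t_0,t]}Ke^{-\lambda h(s,t]}|p(s)|\,dh(s)\\
&=z(t).
\end{align*}
Hence also $|x(t^-)|\le z(t^-)$.

\emph{Step 2: a second system for $z$.} Put $q:=K\theta+KMw-\delta$. By (\ref{eq:p}), Step~1 and the definition of $\delta$,
\begin{align*}
K|p(t)|\le\big(q(t)+1-e^{-\lambda}\big)z(t^-)+Kc\,w(t).
\end{align*}
Insert this in (\ref{eq:z}). Since $z\ge0$, $1-\lambda\le e^{-\lambda}$ and $1+q\le e^q$,
\begin{align*}
\dot z(t)&\le q(t)z(t)+Kc\,w(t), & &\text{a.e. }t\notin\sigma,\\
z(t)&\le e^{q(t)}z(t^-)+Kc\,w(t), & &t\in\sigma.
\end{align*}
In other words, $z$ solves (\ref{eq:lin}) with $A=q$, $R=e^q$ and a measurable, locally bounded forcing term $v\le Kcw$. By (\ref{eq:scalar}) and (\ref{eq:H3}), the corresponding transition matrix is positive and at most $e^{K\Theta}G(t,s)$, where
\begin{align*}
G(t,s):=\exp\int_{(s,t]}(KMw-\delta)\,dh.
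\end{align*}
With $\bar K:=Ke^{K\Theta}$, formula (\ref{eq:voc}) and $|x|\le z$ now yield
\begin{align}
\label{eq:key}
|x(t)|\le\bar KG(t,t_0)|x(t_0)|+\bar Kc\int_{(t_0,t]}G(t,s)w(s)\,dh(s).
\end{align}

\emph{Step 3: the conclusions.} If $T<\infty$, then (\ref{eq:key}) bounds $x$ on $[t_0,T)$. So $\dot x$ is essentially bounded there and $x(T^-)$ exists. After jumping if $T\in\sigma$, the solution continues beyond $T$ by Carath\'eodory's existence theorem.\footnote{If $F(t,\xi)$ is measurable in $t$, continuous in $\xi$, and bounded on bounded sets for $t$ outside a null set, then $\dot x=F(t,x)$ has a local solution from every initial condition \cite[Chapter~2, Theorem~1.1]{CL55}.} Maximal solutions thus have $T=\infty$.

a) Let $E:=\|u\|_{\sigma,\eta}<\infty$ and $b:=\bar Ke^{-\delta h(t_0,t]}|x(t_0)|$. Since $G(t,s)\le e^{KME}e^{-\delta h(s,t]}$, (\ref{eq:key}) gives
\begin{align*}
|x(t)|&\le(b+\bar KcE)\,e^{KME}\\
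&\le b+b^2+(e^{KME}-1)^2+\bar KcE\,e^{KME}.
\end{align*}
For $u\equiv0$, the first line is the S-0-GUES estimate. The second line is (\ref{eq:iiss}) with $\rho=\eta$ and
\begin{align*}
\beta(s,t)&=\bar Kse^{-\delta t}+(\bar Kse^{-\delta t})^2,\\
\gamma(s)&=(e^{KMs}-1)^2+\bar Kcs\,e^{KMs}.
\end{align*}
As $\gamma$ is unbounded, (\ref{eq:iiss}) is trivial when $E=\infty$.

b), c) If $M>0$, let $\|u\|_\infty\le r$ and $\bar\lambda:=\delta-KM\eta(r)>0$. If $M=0$, let $u$ be arbitrary and $\bar\lambda:=\delta$. In both cases $G(t,s)\le e^{-\bar\lambda h(s,t]}$. Moreover, $h(s,t]$ is at least $t-s$ and at least $n_{(s,t]}$, and the latter takes distinct values at distinct $s\in\sigma\cap(t_0,t]$. Therefore
\begin{align*}
\int_{(t_0,t]}G(t,s)\,dh(s)\le\int_0^\infty e^{-\bar\lambda\tau}d\tau+\sum_{k=0}^\infty e^{-\bar\lambda k}=:S<\infty,
\end{align*}
and (\ref{eq:key}) gives
\begin{align*}
|x(t)|\le\bar Ke^{-\bar\lambda h(t_0,t]}|x(t_0)|+\bar KcS\,\eta(\|u\|_\infty).
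\end{align*}
None of the constants or comparison functions depends on $\nu$.
\end{IEEEproof}

The form of (\ref{eq:key}) explains why no auxiliary lemma is needed. The Gronwall inequality used in \cite{MH22} multiplies the whole forcing term by the growth factor accumulated since $t_0$. This is harmless for an integrable coefficient but not for a constant one, such as $\bar N$ or $M\eta(r)$, and \cite{MH22} first absorbs these into a new transition matrix. In (\ref{eq:key}), the input at time $s$ is amplified only over $(s,t]$, so constant and integrable coefficients can be treated together.

\begin{rem}
The statement of \cite[Theorem~3.1]{MH22} does not specify decay rates, but the rates found in its proof can also be recovered. With $a:=K(\bar N+\theta+Mw)$, the two inequalities for $z$ in Step~2 require only $a-\lambda\le q$ and $a+e^{-\lambda}\le e^q$. These hold for $q=e^\lambda a-\lambda$ as well. Under the hypotheses of \cite{MH22}, this choice gives the rate $\lambda-Ke^\lambda\bar N$ in a) and c), and $\lambda-Ke^\lambda(\bar N+M\eta(r))$ in b). The exponents $K\Theta$ and $KME$ are then multiplied by $e^\lambda$. \mer
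\end{rem}

\subsection{Optimality of the Smallness Conditions for $K=1$}
\label{sec:sharp}

The next example adapts \cite[Example~1]{MH22}, in which the gaps between impulses also shrink to zero.

\begin{example}
Let $\lambda>0$, $\bar N,M\ge0$ and $\sigma=\{\sqrt j:j=1,2,\ldots\}$, and consider the scalar system
\begin{align*}
\dot x(t)&=-\lambda x(t), & t&\notin\sigma,\\
x(t)&=e^{-\lambda}x(t^-)+(\bar N+M|u(t)|)\,x(t^-), & t&\in\sigma.
\end{align*}
With $A=-\lambda$ and $R=e^{-\lambda}$, Definition~\ref{def:gswl}, (\ref{eq:H1}) and (\ref{eq:H3}) hold for $N\equiv\bar N$, $c=0$, $\eta(s)=s$, $K=1$ and $\Theta=0$.

Suppose that $\bar N+Mr=1-e^{-\lambda}$ for some $r\ge0$, and take $u\equiv r$. The jump map is then the identity. For each integer $k\ge0$, the solution with $x(k)=\xi$ satisfies $x(k+1)=e^{-\lambda}\xi$, whereas $h(k,k+1]=2k+2$. An estimate (\ref{eq:iss}) would give
\begin{align*}
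e^{-\lambda}|\xi|\le\beta(|\xi|,2k+2)+\gamma(r)
\end{align*}
for all $k$ and $\xi$. Letting $k\to\infty$ and then $|\xi|\to\infty$ produces a contradiction.

For $r=0$, each property in Definition~\ref{def:stab} implies such an estimate, so all of them can fail when $\delta=0$. For $r,M>0$, item b) can fail when $KM\eta(r)=\delta$. \mer
\end{example}

No optimality is claimed for $K>1$.

\section{Conclusions}

The (integral-)ISS theorem of Mancilla-Aguilar and Haimovich was derived from the variation-of-constants formula, applied once to the state and twice to a scalar majorant. Under strong exponential stability of the linear part and the integrability condition (\ref{eq:H3}), the single estimate (\ref{eq:key}) gives all of its conclusions. The admissible constant perturbation coefficients now include every $\bar N<(1-e^{-\lambda})/K$, and this range is optimal for $K=1$. The corollaries in \cite{MH22} on average dwell time, first-order approximation and switched systems use only the statement of the theorem, so they too are independent of the measurable selection argument.

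\end{document}
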